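# Optimizing Path-Based Generalized PageRank for Link Prediction in Sparse Graphs without a Low-Rank Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized PageRanks (GPR) and Katz-type indices score a pair of vertices by a weighted sum over walk lengths. We ask which weights best predict the edge probabilities $P$ of an edge-independent random graph when the features are counts of self-avoiding paths. We assume that all expected degrees equal some $d\ge1$, which may be constant, and that the entries of $P$ are smaller than every power of $1/(d\log n)$. No low-rank or eigengap condition is imposed. We prove that the least squared error over all weights, of all lengths, is

$$(1+o(1))\Big[\sum_{\lambda_i^2\le d}\lambda_i^2+\sum_{\lambda_i^2>d}\big(2d-d^2/\lambda_i^2\big)\Big],$$

where the $\lambda_i$ are the eigenvalues of $P$. For any prescribed relative accuracy, this error is attained by explicit weights that depend on $P$ only through $d$. For bounded $d$, the resulting scores can be approximated in randomized polynomial time. For unequal degrees satisfying a balance condition, we determine the best improvement over the zero predictor up to a constant factor and a lower-order term. Finally, for $(\log n)^3\le d=n^{o(1)}$, we construct finite-rank models on which no predictor of any kind beats the formula, apart from the term of the top eigenvalue.

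## 1 Introduction

Many link predictors are built from walks. The common-neighbor score counts paths of length two, the L3 score [4] uses paths of length three, and the Katz index [2] and rooted PageRank discount all lengths geometrically [3]. Generalized PageRank (GPR) leaves the weight of each length free, and one would like to know how to set these weights.

Kloumann, Ugander and Kleinberg [5] studied this question for seed expansion in a stochastic block model (SBM), using the means of the landing probabilities. Li, Chien and Milenkovic [1] added variance bounds for edge-independent graphs with degrees $\omega(\log n)$, and argued that long walks deserve much larger weights. Among the problems they left open are sparse graphs, the correlations between different lengths, and the use of GPRs to infer the edge probabilities of a general edge-independent graph.

We treat these three problems together, with one change of features: we use normalized counts of self-avoiding paths in place of landing probabilities. When expected degrees are equal, the two kinds of features have the same mean-field values up to scaling. Path counts have been a standard tool at bounded degree since the work of Massoulié [11] and Hopkins and Steurer [13].

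Earlier results on this estimation problem fall into three groups.

- Link prediction heuristics have been analyzed in particular network models [6, 7], and a matched filter for path counts in sparse SBMs appears in [8].
- Singular value thresholding applies to a general $P$, but its guarantees hold up to constants and require at least logarithmic degrees [9, 10].
- Sharp results at bounded degree come from the nonbacktracking matrix [14]. The closest to ours are those of Stephan and Massoulié [15] and of Bordenave, Coste and Nadakuditi [16]. They locate the threshold $\sqrt d$ and compute eigenvector overlaps when the expected matrix has low rank and delocalized eigenvectors. Abbe, Li and Sly [17] learn the leading part of a fixed graphon above this threshold, and Chin, Mossel, Sohn and Wein [18] treat symmetric SBMs with many blocks.

None of these gives the exact error for, say, a bounded-degree small-world graph, whose matrix $P$ may have $n^{0.99}$ informative eigenvalues filling an interval.

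We make four contributions, under the sparsity and balance assumptions of Section 2. First, we compute the mean and second moment of a path GPR of length $(d\log n)^{O(1)}$, including all correlations between lengths. The error term remains small when the weights cancel heavily. Second, we prove a converse for all weights, without any restriction on length. Third, we give explicit weights that match the converse when expected degrees are equal, and match its gain up to a constant factor otherwise. These weights are obtained by multiplying the mean-field weights of the task by one universal filter. Fourth, for large degrees, we show on a family of finite-rank models that no other predictor has a smaller error per nontrivial eigenvalue.

The error curve itself is familiar from finite-rank spiked Wigner matrices [19, 20]. What is new is that it gives the exact optimum for path GPRs at constant degree and at nearly linear rank.

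## 2 Preliminaries

**Edge-independent random graphs.** Let $P$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. The adjacency matrix $A$ has independent entries $A_{uv}\sim\mathrm{Bernoulli}(P_{uv})$ for $u<v$. Let $d\ge 1$ be the largest eigenvalue of $P$, and put

$$\varepsilon=\max_{u,v}P_{uv},\qquad Q=P/\sqrt d,\qquad T=P/d,\qquad D_k=\operatorname{diag}(T^k\mathbf 1),\qquad r=\|Q\|_F^2 .$$

The eigenvalues of $Q$ are $s_i=\lambda_i/\sqrt d\in[-\sqrt d,\sqrt d]$. All these objects depend on $n$, and limits are taken as $n\to\infty$. We use two assumptions.

- **(A1) Sparsity.** $\varepsilon\,(d\log n)^C\to0$ for every constant $C$.
- **(A2) Balance.** There is a bounded $\kappa\ge1$ such that $\kappa^{-1}\le (T^k\mathbf 1)_u\le\kappa$ for all $k$ and $u$.

Assumption (A1) holds, for example, if $d=n^{o(1)}$ and $\varepsilon\le n^{-0.01}$. Assumption (A2) holds if $P$ has a positive eigenvector whose entries differ by a factor of at most $\kappa$. If all expected degrees are equal, they equal $d$, and we take $\kappa=1$.

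The rows $Q_u$ of $Q$ satisfy $\|Q_u\|_2^2\le\kappa\varepsilon$. Hence $1\le r\le\kappa\varepsilon n$.

We write $\Lambda$ for any quantity bounded by $(d\log n)^C$. The constant $C$ may change between occurrences and depends only on parameters that are held fixed. By (A1), $\Lambda\varepsilon^c\to0$ for each $c>0$. Since $\varepsilon\ge1/n$, we also have $\Lambda=n^{o(1)}$.

**Path GPRs.** A *path* has distinct vertices, while a *walk* may repeat them. For $k\ge1$, let $X^{(k)}_{uv}$ be $d^{-k/2}$ times the number of paths of length $k$ from $u$ to $v$ in the observed graph. Given deterministic real weights, which we identify with the polynomial $\gamma(z)=\sum_{k\ge1}\gamma_kz^k$, define

$$pr(\gamma)=\sum_{k\ge1}\gamma_kX^{(k)} .$$

Row $u$ is the score vector for the seed $u$. The mean-field value of $pr(\gamma)$ is $\gamma(Q)$. When $\kappa=1$, the entries of $Q^k$ are $d^{k/2}$ times the mean-field landing probabilities of [1].

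**Tasks and risk.** A task is a target matrix $h(Q)$, where $h$ is a real function. Put

$$\operatorname{risk}_h(\gamma)=\mathbb E\|pr(\gamma)-h(Q)\|_F^2,\qquad \operatorname{gain}_h(\gamma)=\|h(Q)\|_F^2-\operatorname{risk}_h(\gamma).$$

Link prediction is the task $h(z)=z$. Up to scaling and an additive constant, its risk is the squared error in predicting an independent copy of the graph.

## 3 Mean and Correlation Analysis of Path GPRs

Let $\mathcal K\subset\mathbb C$ be the union of the closed unit disc and the interval $[-\sqrt d,\sqrt d]$. Define the shifted weights $\gamma^{[m]}(z)=\sum_{k>m}\gamma_kz^{k-m}$. All proofs are in the Supplement.

**Theorem 3.1.** Assume (A1) and (A2). Let $\gamma$ have degree at most $\Lambda$, and let $M=\max_{\mathcal K}|\gamma|$. Then

$$\|\mathbb E\,pr(\gamma)-\gamma(Q)\|_F\le\Lambda M\sqrt{\varepsilon r}, \tag{1}$$

$$\mathbb E\|pr(\gamma)\|_F^2=(1+O(\Lambda\varepsilon))\sum_k\gamma_k^2\operatorname{tr}D_k+\sum_{i,j\ge0}\big\|D_i^{1/2}\gamma^{[i+j]}(Q)D_j^{1/2}\big\|_F^2+O(\Lambda\sqrt\varepsilon\,M^2r). \tag{2}$$

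**Remarks on Theorem 3.1.** The first sum in (2) comes from pairing a path with itself. The second comes from pairs of paths that share noise along their first $i$ and last $j$ edges. Polarizing (2) gives the correlations between different lengths, summed over vertex pairs.

The errors are controlled by $M$. Estimating each length separately would give the factor $\sum_k|\gamma_k|d^{k/2}$ instead. For the weights of Section 4, that factor can be a large power of $n$, whereas $M\le\Lambda$.

## 4 GPR-Based Link Prediction

Define $w(s)=(1-s^{-2})^2$ for $|s|>1$, and $w(s)=0$ for $|s|\le1$. Split $\|h(Q)\|_F^2$ into the two parts

$$\mathcal G_h=\sum_i h(s_i)^2\,w(s_i),\qquad \mathcal R_h=\sum_ih(s_i)^2\,(1-w(s_i)).$$

Since $1-w(s)\ge\min(1,s^{-2})$, we have

$$\|h(Q)\|_F^2\le d\,\mathcal R_h. \tag{3}$$

### 4.1 A Converse for All Weights

**Theorem 4.1.** Assume (A1) and (A2). Uniformly over all real functions $h$ and all weights $\gamma$ of any length,

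$$\operatorname{gain}_h(\gamma)\le\kappa^2\mathcal G_h+o(\mathcal R_h).$$

If the length of $\gamma$ is bounded by a constant, then $\operatorname{gain}_h(\gamma)\le o(\mathcal R_h)$.

The weights here may depend on $P$. Theorem 3.1 does not imply this result, because arbitrary weights can have very large degree and very large $M$.

### 4.2 The Optimal Weights

Fix $\delta\in(0,1/5]$ and an integer $\nu$ with $(1+\delta)^{2\nu}\ge20$. Set $\ell=\lceil\log n\rceil$ and $N=\lceil d^\nu\rceil$, and define

$$\chi(z)=\sum_{j=10\ell}^{\ell N}\binom{\ell N}{j}\Big(\frac{z^{2\nu}}N\Big)^j\Big(1-\frac{z^{2\nu}}N\Big)^{\ell N-j}.$$

This polynomial is very small on the unit disc and close to $1$ at real points with $1+\delta\le|z|\le\sqrt d$.

Call a real polynomial $h$ *admissible* if $\deg h\le\Lambda$, $\max_{\mathcal K}|h|\le\Lambda$ and $\|h(Q)\|_F^2\ge r/\Lambda$. The task $h(z)=z$ is always admissible. For admissible $h$, let

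$$\gamma^*(z)=\kappa^{-2}\,h(z)\,(1-z^{-2})^2\,\chi(z). \tag{4}$$

This is a polynomial without constant term, because $z^{20\nu\ell}$ divides $\chi$.

**Theorem 4.2.** Assume (A1) and (A2), and let $h$ be admissible. Then

$$\operatorname{gain}_h(\gamma^*)\ge\kappa^{-2}\mathcal G_h-(5\delta^2+o(1))\,\mathcal R_h .$$

If $d$ is bounded and $\deg h=O(\log n)$, a randomized polynomial-time approximation of $pr(\gamma^*)$ satisfies the same bound.

For $\kappa=1$, the two theorems match, since $\delta$ is arbitrary.

**Corollary 4.3.** Assume (A1) and equal expected degrees. For every admissible $h$, we have $\inf_\gamma\operatorname{risk}_h(\gamma)=(1+o(1))\mathcal R_h$, and the weights (4) are within a factor $1+5\delta^2+o(1)$ of this value. In particular,

$$\inf_\gamma\mathbb E\big\|\sqrt d\,pr(\gamma)-P\big\|_F^2=(1+o(1))\,d\sum_i\varrho(s_i),\qquad \varrho(s)=\begin{cases}s^2,&|s|\le1,\\ 2-s^{-2},&|s|>1.\end{cases}$$

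Thus, with equal expected degrees, knowing $P$ gives no asymptotic advantage over knowing $d$ when choosing link prediction weights. The weights (4) also support the preference for long walks in [1]: they vanish on the first $\Theta(\log n)$ lengths. Unlike the Inverse PageRank weights of [1], they take both signs.

### 4.3 Comparison with Arbitrary Predictors

At bounded degree, the two-block SBM shows that the threshold $|s|=1$ cannot be lowered in general [12]. At large degree, the whole curve $\varrho$ is unimprovable.

**Theorem 4.4.** Fix $k$ and nonzero reals $\sigma_1,\dots,\sigma_k$, and let $(\log n)^3\le d_0=n^{o(1)}$. There is a random matrix $P$ with the following properties.

1. With probability $1-o(1)$, it satisfies (A1) and (A2), with $\kappa$ and $d/d_0$ both equal to $1+O(n^{-1/3})$. Moreover, the spectrum of $Q$ is $(\sqrt d,\sigma_1,\dots,\sigma_k,0,\dots,0)$ up to $o(1)$ in $\ell_2$.
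2. Every function $\widehat P$ of the graph satisfies $\mathbb E\|\widehat P-P\|_F^2\ge(1-o(1))\,d_0\sum_{i\le k}\varrho(\sigma_i)$.

On these models, Theorem 4.2 gives error at most $(1+5\delta^2+o(1))\,d\,[\,2+\sum_i\varrho(\sigma_i)\,]$. The extra term $2$ belongs to the top eigenvalue. Repeating each $\sigma_i$ many times makes its share arbitrarily small.

## 5 Examples

Fix $d>1$ and $\theta\in(0,1]$. For $u\ne v$, let $P_{uv}=d\theta B_{uv}+d(1-\theta)/(n-1)$, where $B$ is symmetric and stochastic with zero diagonal. Then $\kappa=1$. Call $\sup_\gamma\operatorname{gain}_h(\gamma)/\|h(Q)\|_F^2$ the *explained fraction*.

**Many communities.** Take $q\to\infty$ equal blocks of size $(\log n)^{\omega(1)}$, and let each row of $B$ be uniform on the rest of its block. Then $q-1$ eigenvalues of $Q$ tend to $\theta\sqrt d$, and the squares of the others sum to $o(q)$. The explained fraction for link prediction tends to $w(\theta\sqrt d)$.

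**Small-world graphs.** Place the vertices on a cycle, and let each row of $B$ be uniform on the $2b$ nearest vertices, where $(\log n)^{\omega(1)}\le b=o(n)$. The matrix $P$ is circulant. A Riemann sum over its eigenvalues shows that the explained fraction for link prediction tends to

$$\frac1\pi\int_{\mathbb R}\frac{\sin^2t}{t^2}\;w\Big(\theta\sqrt d\,\frac{\sin t}t\Big)\,dt .$$

This is positive exactly when $d\theta^2>1$. The same weights serve both this example and the previous one. Common neighbors, and all other path GPRs of bounded length, explain a vanishing fraction in both.

**Seed expansion.** Take two equal blocks and $\theta<1$. For $h(z)=z(\sqrt d-z)$, the target is asymptotically a multiple of the $\pm1$ co-membership matrix. Its explained fraction tends to $w(\theta\sqrt d)$.

## 6 Discussion and Future Directions

(1) Theorem 3.1 evaluates given weights for unequal degrees, but our bounds on the optimal gain then differ by a factor $\kappa^4$. The exact optimum in that case remains open.

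(2) The algorithm in Theorem 4.2 has a large exponent. An analogous result for nonbacktracking walks would give a much faster method.

(3) Theorem 4.1 concerns linear combinations of path counts under squared error. It does not cover landing probabilities normalized by observed degrees, or nonlinear predictors, and these may do better on a particular $P$.

# Supplement

## A The Orthogonal Expansion

Write $A/\sqrt d=Q+Z$. For an edge set or a walk $F$, let $Q^F$ be the product of the entries of $Q$ along $F$, and use the same notation for other matrices. The monomials $Z^F$, indexed by edge sets, are orthogonal. They satisfy $\mathbb E(Z^F)^2=\widetilde T^F$, where $\widetilde T_e=T_e(1-P_e)$.

Expanding along each path gives

$$pr(\gamma)_{uv}=\sum_Fc_F(u,v)Z^F,\qquad c_F(u,v)=\sum_{\pi\supseteq F}\gamma_{|\pi|}Q^{\pi\setminus F},$$

where $\pi$ ranges over the paths from $u$ to $v$ in the complete graph. Hence $\mathbb E\,pr(\gamma)=c_\emptyset$, and

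$$\mathcal E:=\mathbb E\|pr(\gamma)\|_F^2=\sum_{u,v,F}\widetilde T^Fc_F(u,v)^2. \tag{5}$$

A *layout* is a sequence $\alpha=(\alpha_0,\dots,\alpha_m)$ of vertex-disjoint oriented paths, called segments. Only the first and last segments may have length zero. We write $u$ for the start of $\alpha_0$, $v$ for the end of $\alpha_m$, and $|\alpha|$ for the total length.

A path $\pi\supseteq F$ traverses the segments of a layout with edge set $F$. Consecutive segments are joined by *bridges* of positive length, whose interior vertices are distinct and lie outside the layout. Let $c_\alpha$ be the part of $c_F(u,v)$ that comes from paths with layout $\alpha$.

The triple $(u,v,F)$ determines the number $m$ of bridges. It determines the layout if $m\le1$, and it is shared by at most $2^{m-1}(m-1)!$ layouts if $m\ge2$. If $m=0$, then $c_\alpha=\gamma_{|\alpha|}$.

**Lemma A.1.** Let $a\ne b$ and $i,j\le\Lambda$. Consider pairs consisting of a walk of length $i$ from $b$ and a walk of length $j$ from $a$, weighted by the product of $T$ along their steps. Their total weight is $D_i(b)D_j(a)$. The pairs in which some vertex occurs twice have total weight at most $\Lambda\varepsilon$. So do the pairs that visit a prescribed vertex outside $\{a,b\}$.

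*Proof.* The first claim is the definition of $D_i$. For the others, choose a step whose endpoint is prescribed or equals the vertex at a specified earlier position. There are at most $\Lambda$ choices, and this step has weight at most $\varepsilon$. The remaining steps form at most three stretches, each of which sums to at most $\kappa$ by (A2). ∎

The same argument applies to a single walk. Since $(1-\varepsilon)T_e\le\widetilde T_e\le T_e$, it gives, for $k\le\Lambda$,

$$t_k:=\sum_{|\pi|=k}\widetilde T^\pi=(1+O(\Lambda\varepsilon))\operatorname{tr}D_k\ \ge\ \frac n{2\kappa}. \tag{6}$$

The layouts without bridges contribute exactly $\sum_k\gamma_k^2t_k$ to (5).

## B Proof of Theorem 3.1

Let $K=\deg\gamma$. Only layouts with at most $K+1$ vertices contribute. On functions of such layouts with $m\ge1$, use the norm

$$\|f\|_*^2=\sum_\alpha(2K)^{m-1}T^\alpha|f(\alpha)|^2 .$$

For a one-bridge layout with segment lengths $i,j$, whose bridge runs from $b$ to $a$, put $c^\circ_\alpha=\gamma^{[i+j]}(Q)_{ba}$. For $m\ge2$, put $c_\alpha^\circ=0$. Steps 1–3 prove that

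$$\|c-c^\circ\|_*\le\Lambda M\sqrt{\varepsilon r}. \tag{7}$$

**Step 1: Encoding self-avoidance.** Let $\omega_x=2e^{\mathrm i\phi_x}$, where the $\phi_x$ are independent with density $(1+\cos\phi)/2\pi$. Then $\mathbb E\omega_x=1$, and $\mathbb E\omega_x^p=0$ for $p\ge2$. Multiplying by $\omega_x$ at each visit to $x$ and averaging therefore removes all terms with a repeated vertex. This is in the spirit of algebraic path detection [23].

Let $\Omega=\operatorname{diag}(\omega)$. For a vertex set $U$, let $\Omega_U$ be $\Omega$ with the entries in $U$ set to zero, and put

$$R_U(z)=Q(z-\Omega_UQ)^{-1}=\sum_{l\ge1}z^{-l}Q(\Omega_UQ)^{l-1},$$

where the series converges for large $|z|$. Suppose that $\alpha$ has vertex set $U$ and that its $g$-th bridge runs from $b_g$ to $a_g$. Integrating over a large circle gives

$$c_\alpha=\mathbb E_\omega\,\frac1{2\pi \mathrm i}\oint\gamma(z)\,z^{-|\alpha|-1}\prod_{g=1}^mR_U(z)_{b_ga_g}\,dz. \tag{8}$$

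**Step 2: Moving the contour.** Let $\mathcal C$ be the boundary of the $K^{-2}$-neighborhood of $\mathcal K$. It has length $O(\sqrt d)$.

We use Bernstein's growth inequalities. A polynomial of degree $K$ bounded by $M$ on the unit disc is bounded by $M|z|^K$ outside it. One bounded by $M$ on $[-1,1]$ is bounded by $M|z+\sqrt{z^2-1}|^K$, with the branch of modulus at least one. After rescaling the interval, these give $|\gamma|=O(M)$ on $\mathcal C$.

Put $\Xi=\Omega-I$, and call $\omega$ *good* if $\|Q\Xi Q\|\le\varepsilon^{1/4}$. The matrix Hoeffding inequality [21] states that independent centered symmetric $n\times n$ matrices with $S_x^2\preceq C_x^2$, for deterministic $C_x$, satisfy

$$\mathbb P\Big(\Big\|\sum_xS_x\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{8\|\sum_xC_x^2\|}\Big).$$

Apply it to the real and imaginary parts of $Q\Xi Q=\sum_x(\omega_x-1)Q_xQ_x^\top$. With $C_x=3Q_xQ_x^\top$, we have $\|\sum_xC_x^2\|\le9\kappa\varepsilon d$. So, for large $n$, $\omega$ is good except with probability $\exp(-\varepsilon^{-1/3})$.

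For every $\omega$, the integral in (8) is a finite sum of size at most $Mn^{O(K)}$, and there are $n^{O(K)}$ layouts. Since $K\log n\le\Lambda$, the bad event contributes at most $\varepsilon M$ to (7). We now fix a good $\omega$.

Let $z$ lie on or outside $\mathcal C$. Then $|z|\ge1$ and $\|(z-Q)^{-1}\|\le K^2$. Put $R=Q(z-Q)^{-1}$. We have $\|(\Xi R)^2\|\le3K^4\varepsilon^{1/4}\le\frac12$, so

$$(I-\Xi R)^{-1}=(I+\Xi R)\big(I-(\Xi R)^2\big)^{-1}$$

exists and has norm at most $\Lambda$. From $z-\Omega Q=(I-\Xi R)(z-Q)$ we obtain

$$R_\emptyset=R(I-\Xi R)^{-1},\qquad R_\emptyset-R=R\Xi R\,(I-\Xi R)^{-1}.$$

The matrix $R_\emptyset$ is complex symmetric, and these identities give

$$\max_x\sum_y|(R_\emptyset)_{xy}|^2\le\Lambda\varepsilon,\qquad\|R_\emptyset\|_F^2\le\Lambda r,\qquad\|R_\emptyset-R\|_F\le\Lambda\|Q\Xi Q\|_F. \tag{9}$$

Let $I_U$ be the coordinate projection onto $U$. Since $z-\Omega_UQ=(I+\Omega I_UR_\emptyset)(z-\Omega Q)$,

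$$R_U=\sum_{p\ge0}R_\emptyset(-\Omega I_UR_\emptyset)^p. \tag{10}$$

This series converges by (9), because $|U|\le K+1$. Thus $R_U$ has no pole on or outside $\mathcal C$, and we may take the integral (8) over $\mathcal C$.

**Step 3: Summing over layouts.** Fix $z\in\mathcal C$ and insert (10) into the product in (8). Each bridge becomes a chain of *links*, that is, entries of $R_\emptyset$, passing through vertices of the layout.

A *pattern* records the segment lengths and the positions in the layout visited by each chain. Suppose that there are $m$ bridges and $p$ intermediate visits in total, and hence $m+p$ links. There are at most $\Lambda^{m+p}$ such patterns, and each carries a scalar factor of modulus at most $2^p$. Here and below, $\Lambda$ does not depend on $m$ or $p$.

To bound the squared norm of one pattern, we sum over assignments of vertices to positions. Each segment edge has weight $T_{xy}$, and each link has weight $|(R_\emptyset)_{xy}|^2$. We may drop the requirement that the vertices be distinct.

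The links connect the $m+1$ segments. Keep $m$ links that form a spanning tree on the segments, and bound each of the other $p$ links by $\Lambda\varepsilon$. What remains is a tree with $m$ links and at most $3m+1$ unbranched stretches of $T$-edges. Sum from its leaves toward one chosen link:

- each stretch contributes at most $\kappa$, by (A2);
- each link other than the chosen one contributes at most $\Lambda\varepsilon$, by (9);
- the chosen link contributes at most $\Lambda r$, by (9).

The squared norm of the pattern is therefore at most $\Lambda^{m+p}\varepsilon^{m+p-1}r$. By the triangle inequality, all patterns with $m+p\ge2$ together have norm at most

$$\sum_{m+p\ge2}\Lambda^{m+p}\varepsilon^{(m+p-1)/2}\sqrt r\le\Lambda\sqrt{\varepsilon r}.$$

The remaining terms have $m=1$ and $p=0$, and equal $z^{-i-j-1}(R_\emptyset)_{ba}$. Replacing $R_\emptyset$ by $R$ changes them by at most $\Lambda\|Q\Xi Q\|_F$ in norm, and

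$$\mathbb E_\omega\|Q\Xi Q\|_F^2=3\sum_x\|Q_x\|_2^4\le3\kappa\varepsilon r.$$

Finally,

$$\frac1{2\pi \mathrm i}\oint_{\mathcal C}\gamma(z)z^{-i-j-1}R(z)\,dz=\gamma^{[i+j]}(Q). \tag{11}$$

Integrating the preceding bounds over $\mathcal C$ and averaging over $\omega$ proves (7).

**Step 4: The main term.** By (11), $\|\gamma^{[i+j]}(Q)\|_F\le\Lambda M\sqrt r$. Hence $\|c^\circ\|_*\le\Lambda M\sqrt r$.

We have $zR=Q+Q(z-Q)^{-1}Q$ and $Q_{xx}=0$, so $|R_{xx}|\le K^2\|Q_x\|_2^2$ on $\mathcal C$. The diagonal of $\gamma^{[i+j]}(Q)$ therefore has squared norm at most $\Lambda M^2\varepsilon r$. Together with the case $i=j=0$ of (7), this gives (1).

For (2), split (5) according to the number of bridges. The terms with $m=0$ are given by (6). By Cauchy–Schwarz and (7), the terms with $m\ge2$ total at most $\Lambda M^2\varepsilon r$. In the terms with $m=1$, replacing $c$ by $c^\circ$ costs $O(\Lambda\sqrt\varepsilon M^2r)$.

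By Lemma A.1, the one-bridge layouts with lengths $i,j$ and bridge ends $b\ne a$ have total $\widetilde T$-weight $D_i(b)D_j(a)+O(\Lambda\varepsilon)$. Summing over $i,j,b,a$ and restoring the diagonal gives (2). ∎

## C Proof of Theorem 4.1

We bound the correlation with the target by a dual certificate in the orthogonal expansion, as in low-degree lower bounds [24]. The certificate rests on the following fact: a one-bridge coefficient depends almost only on the ends of its bridge. Any further dependence would force other coefficients in (5) to be large.

Fix an integer $L$ and let $0\le i,j\le L$. Let $\mathcal W_{ij}$ be the set of pairs $\alpha$ consisting of a walk $u\to b$ of length $i$ and a walk $a\to v$ of length $j$. Call $(b,a)$ the inner ends and $(u,v)$ the outer ends. Put $c(\alpha)=c_\alpha$ if $\alpha$ is a layout, and $c(\alpha)=0$ otherwise.

Let $H_{ij}(b,a)$ be the $T^\alpha$-weighted average of $c(\alpha)$ over the pairs with inner ends $(b,a)$. Jensen's inequality, (A2) and (5) give

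$$\sum_{i,j\le L}\|H_{ij}\|_F^2\le\kappa^2\sum_{i,j\le L}\ \sum_{\alpha\in\mathcal W_{ij}}T^\alpha c(\alpha)^2\le\kappa^2(1-\varepsilon)^{-2L}\mathcal E. \tag{12}$$

**Lemma C.1.** For all weights $\gamma$,

$$\sum_{\alpha\in\mathcal W_{ij}}T^\alpha\big(c(\alpha)-H_{ij}(b,a)\big)^2\le\Lambda\varepsilon\mathcal E .$$

*Proof.* The terms with $a=b$ vanish. By the two-sample formula for a variance, the left side is at most

$$\kappa^2\sum_{\alpha,\alpha'}T^\alpha T^{\alpha'}\big(c(\alpha)-c(\alpha')\big)^2,$$

where $\alpha$ and $\alpha'$ have the same inner ends $b\ne a$.

Call $(\alpha,\alpha')$ *clean* if both are layouts and they share only the vertices $a$ and $b$. For a fixed layout $\alpha$, the partners $\alpha'$ that are not clean have total weight at most $\Lambda\varepsilon$, by Lemma A.1. Using $(x-y)^2\le2x^2+2y^2$ and (12), the pairs that are not clean contribute at most $\Lambda\varepsilon\mathcal E$.

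For a clean pair, let $U$ and $U'$ be the vertex sets of $\alpha$ and $\alpha'$ with $a,b$ removed. Then $c(\alpha)=\sum_\beta\gamma_{i+j+|\beta|}Q^\beta$, summed over the paths $\beta:b\to a$ that avoid $U$. For a set $Y$ disjoint from $\alpha$, let $\psi(\alpha,Y)$ be the part of this sum in which $\beta$ visits every vertex of $Y$.

The paths that avoid both $U$ and $U'$ cancel in the difference. By inclusion–exclusion,

$$c(\alpha)-c(\alpha')=\sum_{\emptyset\ne Y\subseteq U'}(-1)^{|Y|+1}\psi(\alpha,Y)-\sum_{\emptyset\ne Y\subseteq U}(-1)^{|Y|+1}\psi(\alpha',Y).$$

For fixed $\alpha$ and $Y\neq\emptyset$, the partners with $Y\subseteq U'$ have total weight at most $\Lambda\varepsilon$, again by Lemma A.1. So the clean pairs contribute at most

$$\Lambda\varepsilon\sum_\alpha T^\alpha\sum_{1\le|Y|\le2L}\psi(\alpha,Y)^2. \tag{13}$$

Every vertex of $Y$ is interior to $\beta$. Group the paths $\beta$ according to the set $J$ of their edges that touch $Y$. This gives the exact identity

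$$\psi(\alpha,Y)=\sum_JQ^J\,c_{\alpha\cup J}(u,v),$$

where $J$ ranges over the edge sets in which every edge touches $Y$ and every vertex of $Y$ has degree two.

We have $Q_e^2=P_eT_e$ and $\sum_JP^J\le(1+2L\kappa d)^{4L}\le\Lambda$. By Cauchy–Schwarz,

$$\psi(\alpha,Y)^2\le\Lambda\sum_JT^Jc_{\alpha\cup J}(u,v)^2 .$$

The set $F=\alpha\cup J$ has at most $6L$ edges, and each $(u,v,F)$ arises from $O_L(1)$ triples $(\alpha,Y,J)$. By (5), the expression (13) is at most $\Lambda\varepsilon\mathcal E$. ∎

**Lemma C.2.** For all weights $\gamma$, we have $\|c_\emptyset-Q^iH_{ij}Q^j\|_F\le\Lambda\sqrt{\varepsilon\mathcal E}$.

*Proof.* By (6), $\gamma_k^2\le2\kappa\mathcal E/n$ for $k\le2L$. Also $\|Q^k\|_F^2\le\Lambda r\le\Lambda\varepsilon n$. Hence the paths of length at most $i+j$ contribute to $c_\emptyset$ a matrix of norm at most $\Lambda\sqrt{\varepsilon\mathcal E}$.

Split each longer path into its first $i$ edges, its last $j$ edges, and a bridge. These paths contribute exactly $\sum_\alpha Q^\alpha c(\alpha)$ to $c_\emptyset(u,v)$, where $\alpha\in\mathcal W_{ij}$ has outer ends $(u,v)$. Replacing $c(\alpha)$ by $H_{ij}(b,a)$ gives $(Q^iH_{ij}Q^j)_{uv}$.

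By Cauchy–Schwarz, the square of the error in this replacement is at most

$$\Big(\sum_\alpha P^\alpha\Big)\sum_\alpha T^\alpha\big(c(\alpha)-H_{ij}(b,a)\big)^2 .$$

The first factor is at most $\kappa^2d^{2L}$. Now sum over $(u,v)$ and apply Lemma C.1. ∎

**Completion of the proof.** For $0\le i\le L$, put $\mu_i(s)=s^{2(L-i)}/\sum_{l=0}^Ls^{2l}$. These numbers are nonnegative and satisfy

$$\sum_i\mu_i=1,\qquad\sum_is^{2i}\mu_i^2=\mu_0.$$

Let $B_{ij}=h(Q)\mu_i(Q)\mu_j(Q)$. Then

$$\sum_{i,j}B_{ij}=h(Q),\qquad\sum_{i,j}\|Q^iB_{ij}Q^j\|_F^2=\|h(Q)\mu_0(Q)\|_F^2.$$

Apply Lemma C.2 to each $\langle B_{ij},c_\emptyset\rangle$, and then use Cauchy–Schwarz and (12). This gives $\langle h(Q),c_\emptyset\rangle\le\Theta\sqrt{\mathcal E}$, where

$$\Theta=\kappa(1-\varepsilon)^{-L}\|h(Q)\mu_0(Q)\|_F+\Lambda\sqrt\varepsilon\,\|h(Q)\|_F .$$

By (3),

$$\operatorname{gain}_h(\gamma)=2\langle h(Q),c_\emptyset\rangle-\mathcal E\le\Theta^2\le\kappa^2\|h(Q)\mu_0(Q)\|_F^2+o(\mathcal R_h).$$

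If $|s|\le1$, then $\mu_0(s)\le1/(L+1)$. If $x=s^{-2}<1$, then

$$\mu_0(s)-(1-x)=\frac{x^{L+1}}{1+x+\dots+x^L}\le\frac x{L+1}\le\frac{1-w(s)}{L+1}.$$

In both cases $\mu_0^2\le w+2(1-w)/(L+1)$. Therefore

$$\operatorname{gain}_h(\gamma)\le\kappa^2\mathcal G_h+\Big(\frac{2\kappa^2}{L+1}+o(1)\Big)\mathcal R_h .$$

Since $L$ is arbitrary, the first claim follows.

If $\gamma$ has bounded length, the first paragraph of the proof of Lemma C.2 gives $\|c_\emptyset\|_F\le\Lambda\sqrt{\varepsilon\mathcal E}$. The gain is then at most $\Lambda\varepsilon\|h(Q)\|_F^2=o(\mathcal R_h)$. ∎

## D Proof of Theorem 4.2

**The polynomial $\chi$.** For real $s$ with $|s|\le\sqrt d$, the number $\chi(s)$ is the probability that a binomial variable with mean $\ell s^{2\nu}$ is at least $10\ell$. So $0\le\chi(s)\le1$. If also $|s|\ge1+\delta$, the mean is at least $20\ell$, and Chernoff's bound gives $1-\chi(s)\le e^{-5\ell/2}$.

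For complex $|z|\le1$,

$$|\chi(z)|\le e^\ell\sum_{j\ge10\ell}\frac{\ell^j}{j!}\le e^{11\ell}\,10^{-10\ell}\le n^{-12}.$$

Write $\gamma=\gamma^*$. These bounds give $\deg\gamma\le\Lambda$ and $M\le\Lambda$. By Cauchy's estimate on the unit circle, they also give $\sum_k|\gamma_k|\le n^{-11}$ for large $n$.

**The gain.** For $|s|\le1$, we have $|\gamma^{[m]}(s)|\le n^{-11}$. For $|s|>1$,

$$\gamma^{[m]}(s)=s^{-m}\gamma(s)-\sum_{k\le m}\gamma_ks^{k-m}=s^{-m}\gamma(s)+O(n^{-11}).$$

For such $s$, we also have $\gamma(s)=\kappa^{-2}h(s)w(s)\chi(s)$ and $\sum_{i,j\ge0}s^{-2(i+j)}=1/w(s)$.

Apply Theorem 3.1 with $D_i\preceq\kappa I$. Admissibility and (3) give $1\le r\le\Lambda\mathcal R_h$, so all error terms are $o(\mathcal R_h)$. We obtain

$$\mathbb E\|pr(\gamma)\|_F^2\le\kappa^{-2}\sum_i(h^2w\chi^2)(s_i)+o(\mathcal R_h),$$

$$\langle\mathbb E\,pr(\gamma),h(Q)\rangle=\kappa^{-2}\sum_i(h^2w\chi)(s_i)+o(\mathcal R_h).$$

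Consequently,

$$\operatorname{gain}_h(\gamma)\ge\kappa^{-2}\mathcal G_h-\sum_i\big(h^2w(1-\chi)^2\big)(s_i)-o(\mathcal R_h).$$

If $|s|\le1+\delta$, then $w(s)\le4\delta^2\le5\delta^2(1-w(s))$. Otherwise $(1-\chi(s))^2\le n^{-5}$. So the last sum is at most $(5\delta^2+o(1))\mathcal R_h$, as required.

**Computation.** If $d$ is bounded and $\deg h=O(\log n)$, then $\deg\gamma=O(\log n)$. We use color coding [22], as in [13].

Color the vertices uniformly with $k+1$ colors. A path of length $k$ receives distinct colors with probability $(k+1)!/(k+1)^{k+1}\ge e^{-k-1}$. Dynamic programming counts such paths between all pairs in time $2^kn^{O(1)}$. After rescaling, the count is an unbiased estimate of $X_{uv}^{(k)}$ with values in $[0,e^{k+1}X^{(k)}_{uv}]$.

Theorem 3.1, applied to $z^k$, gives $\mathbb E\|X^{(k)}\|_F^2\le n^{O(1)}$. Since $|\gamma_k|\le1$, averaging polynomially many colorings adds at most $1/n=o(\mathcal R_h)$ to the risk. ∎

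## E Proof of Theorem 4.4

**The model.** Let $x_1,\dots,x_k$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $\tau$ clip a number to $[-10\sqrt{\log n},10\sqrt{\log n}]$, and put $e_i=\tau(x_i)/\sqrt n$, with $\tau$ applied entrywise. Define

$$S=\sum_{i\le k}\sigma_ie_ie_i^\top,\qquad P_{uv}=\frac{d_0}n+\sqrt{d_0}\,S_{uv}\quad(u\ne v).$$

All off-diagonal entries of $P$ are $(1+o(1))d_0/n$, so (A1) holds. The probability that any coordinate is clipped is $O(n^{-49})$.

With probability $1-o(1)$, the Gram matrix of $\mathbf 1/\sqrt n,e_1,\dots,e_k$ is $I+O(n^{-2/5})$. On this event, the Hoffman–Wielandt inequality gives the stated spectrum. All row sums of $P$ are then $d_0(1+O(n^{-1/3}))$, and so is $d$.

Write the Perron vector as $\mathbf 1+y$ with $y\perp\mathbf 1$. The eigenvalue equation gives $\|y\|_\infty\le O(n^{-1/3})+o(1)\|y\|_\infty$. Thus $\kappa=1+O(n^{-1/3})$, which proves part 1.

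For part 2, the posterior mean minimizes squared error. The diagonal of $S$ is negligible, and $\mathbb E\|S\|_F^2\to\sum_i\sigma_i^2$. It therefore suffices to prove

$$\mathbb E\big\|\mathbb E[S\mid A]\big\|_F^2\le\sum_i\sigma_i^2w(\sigma_i)+o(1). \tag{14}$$

Below, a vector or matrix written as $o(1)$ has expected squared Euclidean or Frobenius norm tending to zero. Put

$$Z=\frac{A-P}{\sqrt{d_0}},\qquad Y=\frac{A-\frac{d_0}n(\mathbf 1\mathbf 1^\top-I)}{\sqrt{d_0}}=Z+S+o(1),\qquad M_i=\mathbb E[e_ie_i^\top\mid A].$$

The matrix $Y$ is a function of $A$ alone.

**An eigenvalue equation for the posterior mean.** The derivative of the log-likelihood with respect to $x_{iu}$ is $\sigma_i\sqrt n\,\tau'(x_{iu})(Z'e_i)_u$, where

$$Z'_{uv}=Z_{uv}\,\frac{d_0/n}{P_{uv}(1-P_{uv})}\quad(u\ne v),\qquad Z'_{uu}=0.$$

Given $x$, the entries of $Z'-Z$ are centered, independent up to symmetry, and have variance $o(1/n)$. Hence $Z'e_i=Ze_i+o(1)$.

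Integration by parts in $x_{iu}$ under the posterior gives

$$\mathbb E\Big[\big(-x_{iu}+\sigma_i\sqrt n\,\tau'(x_{iu})(Z'e_i)_u\big)\tau(x_{iv})+\mathbf 1_{u=v}\,\tau'(x_{iu})\ \Big|\ A\Big]=0 .$$

Divide by $n$. The diagonal term and the event of clipping each contribute $o(1)$. Thus $M_i=\sigma_i\mathbb E[Ze_ie_i^\top\mid A]+o(1)$. Since $Ze_i=Ye_i-\sigma_ie_i+o(1)$, we obtain

$$YM_i=(\sigma_i+1/\sigma_i)M_i+o(1). \tag{15}$$

**The spectral measures of $Y$.** Given $x$, the off-diagonal entries of $Z$ have variance $(1+o(1))/n$ and are bounded by $d_0^{-1/2}$. Let $e$ be a fixed linear combination of the $e_i$, and expand $e^\top Z^le$ over walks, with $l$ fixed.

Closed walks that traverse each edge of a tree exactly twice contribute to the mean $(1+o(1))\|e\|_2^2$ times the $l$-th semicircle moment. Every other walk with nonzero mean contains a cycle or uses an edge at least three times. Such walks contribute $O(d_0^{-1/2}+n^{-1})\|e\|_2^2$. Two walks are correlated only if they share an edge, so the variance is $O(n\|e\|_\infty^4)=o(1)$.

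By polarization, $e_i^\top(z-Z)^{-1}e_j\to\mathbf 1_{i=j}\,m(z)$ in probability for nonreal $z$. Here $m$ is the semicircle Stieltjes transform, so $m+1/m=z$ and $|m|<1$. The resolvent identity then gives

$$e_i^\top(z-Y)^{-1}e_j\to\mathbf 1_{i=j}\,\frac{m(z)}{1-\sigma_im(z)} .$$

For $i=j$, this limit is the Stieltjes transform of a probability measure $\zeta_{\sigma_i}$. Its only possible atom is at $\sigma_i+1/\sigma_i$. Taking the residue shows that the mass there is $\sqrt{w(\sigma_i)}$, as in [19].

**Conclusion.** Fix a value $\sigma$ that occurs $k_\sigma$ times among the $\sigma_i$. Put $E_\sigma=\sum_{i:\sigma_i=\sigma}e_ie_i^\top$ and $M_\sigma=\mathbb E[E_\sigma\mid A]$. Let $\mathcal I$ be a small fixed interval centered at $\sigma+1/\sigma$, with no atom of any $\zeta_{\sigma_i}$ at its endpoints. Let $\Pi$ be the spectral projection of $Y$ onto $\mathcal I$.

By (15) and symmetry, $M_\sigma=\Pi M_\sigma\Pi+o(1)$. Therefore

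$$\mathbb E\|M_\sigma\|_F^2=\mathbb E\langle M_\sigma,E_\sigma\rangle=\mathbb E\langle M_\sigma,\Pi E_\sigma\Pi\rangle+o(1).$$

The convergence of the spectral measures, together with the bounded moments of $\|e_i\|_2$, gives $\mathbb E\|\Pi E_\sigma\Pi\|_F^2\to k_\sigma\zeta_\sigma(\mathcal I)^2$. Applying Cauchy–Schwarz and then shrinking $\mathcal I$ yields

$$\mathbb E\|M_\sigma\|_F^2\le k_\sigma w(\sigma)+o(1).$$

In particular, $M_\sigma=o(1)$ when $|\sigma|\le1$. Distinct values with $|\sigma|>1$ have distinct locations $\sigma+1/\sigma$. Their projections $\Pi$ can be taken orthogonal, so the corresponding matrices $M_\sigma$ are asymptotically orthogonal. Since $\mathbb E[S\mid A]=\sum_\sigma\sigma M_\sigma$, this proves (14). ∎
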